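# A Tight Information-theoretic Analysis of Honeyword Flatness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Honeyword system hides a password drawn from $P$ among $k-1$ decoys. For one guess and i.i.d. decoys drawn from $Q$, Su, Cheng, Li and Wang proved that the advantage of the strongest attacker lies between $\Delta_{TV}(P,Q)/k$ and $\Delta_{TV}(P,Q)$. We replace this factor $k$ by a factor of at most 2. For every number $i<k$ of guesses, the advantage is equivalent, with optimal constants, to the total variation restricted to tests of level $i/k$. We also determine the exact range of the advantage at each value of $\Delta_{TV}$.

We then allow arbitrary password-dependent generators with distinct sweetwords. When the website's uncertainty about $P$ is negatively associated, they beat the best i.i.d. generator by a factor of at most 2. For public generators learned from $m$ samples, a simple sorting rule is asymptotically optimal for each $P$ up to relabeling, provided that $m$ is large and no password is too likely. Finally, consider $n\ge4k$ passwords, each of probability at most $1/k$. For small $\eta$, we show that $\Theta(n\ln k/\eta^2)$ samples are necessary and sufficient in the worst case for expected flatness $(1+\eta)/k$.

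## I. Introduction

A stolen password file can be exploited for a long time before anyone notices the theft. The Honeyword system of Juels and Rivest [1] shortens this delay. Each account stores $k$ *sweetwords*, namely the real password and $k-1$ decoys called *honeywords*, and a login with a honeyword raises an alarm. The protection is measured by *flatness*, the probability that an attacker holding the list picks out the real password.

Flatness has mostly been evaluated by running particular attacks on leaked datasets [2]. Su, Cheng, Li and Wang [3] studied the strongest attacker, who knows the password distribution $P$ and the honeyword distribution $Q$. Let $Flat_{k,i}(P\|Q)$ be this attacker's success probability with $i$ guesses, minus the baseline $i/k$. Their main theorem is
$$\tfrac1k\Delta_{TV}(P,Q)\le Flat_{k,1}(P\|Q)\le\Delta_{TV}(P,Q).\tag{1}$$

The two sides of (1) differ by a factor $k$, which is the entire gain that honeywords are meant to provide. Moreover, (1) concerns one guess and i.i.d. honeywords. In practice sweetwords must be distinct, and they often depend on the password.

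In this paper we remove the factor $k$ and address these restrictions. Let $\Delta_u(P\|Q)$ be the best distinguishing advantage of a test that accepts a sample of $Q$ with probability $u$. We prove
$$c_{k,i}\,\Delta_{i/k}(P\|Q)\le Flat_{k,i}(P\|Q)\le\Delta_{i/k}(P\|Q),\qquad c_{k,i}=1-\binom ki\frac{i^i(k-i)^{k-i}}{k^k}\ge\frac12 .$$
For $k=20$ and one guess, the gap falls from 20 to 1.61. It tends to 1 as $\min(i,k-i)$ grows.

Our contributions are as follows.

- **An Equivalence with Optimal Constants.** Both constants above are attained. If $\|Q\|_\infty\le1/k$, the same bounds hold for a generator with distinct sweetwords, with no collision error (Theorem 1).

- **The Exact Relation to Total Variation.** We find all possible values of $Flat_{k,i}$ at each value of $\Delta_{TV}$ (Theorem 2). No nondecreasing function of an $f$-divergence determines $Flat_{k,1}$ within a factor below $k-1$ (Proposition 1).

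- **Password-Dependent Generators.** Under negatively associated uncertainty about $P$, the lower bound extends to every generator with distinct sweetwords, with the same constant and a suitable $Q$ (Theorem 3). We also analyze the rule that sorts passwords by their counts in $m\ge k$ samples and cuts the order into blocks of size $k$. Its flatness is within a factor $1+O(k\|P\|_\infty+(k/m)^{1/4}\ln m)$ of that of the best learner that knows $P$ up to relabeling (Theorem 4).

- **Tight Sample Complexity.** For $n\ge4k$, $\|P\|_\infty\le1/k$ and small $\eta$, expected flatness $(1+\eta)/k$ costs $\Theta(n\ln k/\eta^2)$ samples in the worst case. Going through (1) leaves the whole range from $n/\eta^2$ to $nk^2/\eta^2$ open, even for i.i.d. honeywords. For fixed $k$, $n\ll m\le n^{2-\Omega(1)}$ and $\|P\|_\infty\le n^{-1/2}$, we also find the leading constant of the minimax advantage (Theorem 5).

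## II. Background

### A. Generators and Flatness

The password space $\mathcal X$ has $n<\infty$ elements. Throughout, $1\le i<k$ and $\alpha=i/k$. The letter $C$ and the symbols $O,\Omega,\Theta$ involve only universal constants.

Let $\mathrm{top}(y)$ be the sum of the $i$ largest coordinates of $y\in\mathbb R^k$. For $y\ge0$,
$$\mathrm{top}(y)=\int_0^\infty\min\big(\#\{j:y_j>t\},\,i\big)\,dt.\tag{2}$$

**Definition 1.** A *generator* $W$ is a randomized map from a password $x$ to a list $L\in\mathcal X^k$ and a position $J$ with $L_J=x$. It is *distinct* if its lists never repeat an entry. The attacker knows $P$ and $W$, sees $L$, and wins if $J$ is among the $i$ positions that it names.

Put $w_{L,j}=\Pr[W(L_j)=(L,j)]$. For each $x$, the weights $w_{L,j}$ with $L_j=x$ sum to 1. The strongest attacker names the $i$ most probable positions, so its success probability and advantage are
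$$\epsilon^W(P)=\sum_L\mathrm{top}\big((w_{L,j}P(L_j))_{j\le k}\big),\qquad Flat^W(P)=\epsilon^W(P)-\alpha\in[0,1].$$
We use the same formula for $\epsilon^W$ at any nonnegative vector. The quantity $Flat_{k,i}(P\|Q)$ is the advantage against the *i.i.d. generator*, which shuffles $x$ with $k-1$ independent samples of $Q$.

### B. Existing Theoretic Results

Besides (1), the paper [3] gives integral formulas for flatness and treats distinctness by a union bound over collisions. Su, Cheng and Wang [4] later showed by two examples that (1) is nearly tight. Theorem 2 shows that their lower example is the exact minimizer for one guess.

The function $u+\Delta_u$ is the Neyman–Pearson power curve. Its relation to decoding among random competitors is well known in channel coding [5], [6]. Barman and Fawzi [7], and Barman et al. [8] for lists of size $i$, showed that the resulting converse bound on the *success probability* is tight within $1-e^{-i}i^i/i!$. Such a ratio gives no lower bound on the advantage when $P$ is near $Q$. The i.i.d. part of Theorem 1 is a centered form of their comparison, and our use of convex order follows [8].

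Generators based on a fixed partition appear in [1], and matching honeywords to the frequency of the password is proposed in [9]. Competing with a learner that knows $P$ up to relabeling, and grouping symbols by count, come from distribution estimation [10], [11].

The minimax total variation error is of order $\sqrt{n/m}$ for $m\ge n$ [12]. Ueno and Wolfer [13] control the hockey-stick divergence by additive smoothing and a Chernoff bound, and the upper bound in Theorem 5(a) uses the same idea. Lower bounds for estimation do not apply to password-dependent generators, which need not estimate $P$ at all.

### C. Probabilistic Tools

A random vector is *negatively associated* (NA) if nondecreasing functions of disjoint sets of its coordinates have nonpositive covariance. We write $d_1$ for the Wasserstein-1 distance and $Z$ for a standard normal variable. We use four published facts.

- **(F1)** Independent vectors, uniformly permuted fixed vectors and Dirichlet vectors are NA. The property is preserved by independent unions and by nondecreasing functions of disjoint sets of coordinates [14].
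- **(F2)** If $I_1,\dots,I_k$ are NA indicators with average mean $\bar p$ and $\varphi$ is concave, then $\mathbb E\varphi(\sum_j I_j)\ge\mathbb E\varphi(\mathrm{Bin}(k,\bar p))$. Here [15, Thm. 1] reduces to independent indicators, and [16, Thm. 3] equalizes their means.
- **(F3)** Let numbers $\pi_x\in(0,1)$ sum to an integer $k'$. There are weights $\omega_x>0$ such that the law on $k'$-sets $A$ proportional to $\prod_{x\in A}\omega_x$ includes each $x$ with probability $\pi_x$ [17].
- **(F4)** For centered i.i.d. $X_j$ of variance $\sigma^2>0$, we have $d_1(\sum_{j\le s}X_j,\sigma\sqrt s\,Z)\le\mathbb E|X_1|^3/\sigma^2$ [18].

## III. The Equivalence between Flatness and Level-$\alpha$ Variation

### A. Definition and Basic Properties

**Definition 2.** For $u\in[0,1]$, the *level-$u$ variation* is
$$\Delta_u(P\|Q)=\max\Big\{\sum_x\phi(x)\big(P(x)-Q(x)\big):\ \phi:\mathcal X\to[0,1],\ \sum_x\phi(x)Q(x)=u\Big\}.$$

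As a function of $u$ it is concave, nonnegative and at most $\min(\Delta_{TV},1-u)$. It equals $\Delta_{TV}$ at $u=Q(\{P>Q\})$.

Let $p_\infty=P(\{Q=0\})$, let $r=P/Q$ on the support of $Q$, and let $a(t)=Q(\{r>t\})$. Then
$$u+\Delta_u=p_\infty+\int_0^\infty\min(a(t),u)\,dt.\tag{3}$$
Indeed, $\sum\phi P\le p_\infty+\int_0^\infty\sum_{r(x)>t}\phi(x)Q(x)\,dt$, and the inner sum is at most $\min(a(t),u)$. A randomized threshold test on $r$ that also accepts $\{Q=0\}$ gives equality.

From $P\le\gamma Q+(P-\gamma Q)_+$ we also obtain, for all $\gamma\ge0$,
$$u+\Delta_u\le\gamma u+\sum_x\big(P(x)-\gamma Q(x)\big)_+.\tag{4}$$

Define $g(a)=\frac1k\mathbb E\min(\mathrm{Bin}(k,a),i)$. Let $B$ be the $i$-th smallest of $k-1$ independent uniform variables on $[0,1]$, so that $\mathbb EB=\alpha$.

**Property 1.** We have $g(a)=\mathbb E\min(a,B)$, so $g$ is concave. Moreover $c_{k,i}\ge1/2$, and
$$g(a)-\alpha a\ge c_{k,i}\big(\min(a,\alpha)-\alpha a\big)\qquad(0\le a\le1),\tag{5}$$
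with equality at $a=0,\alpha,1$.

*Proof.* The first claim follows from $g(0)=0$ and $g'(a)=\Pr[\mathrm{Bin}(k-1,a)<i]=\Pr[B>a]$.

Let $b_j=\Pr[\mathrm{Bin}(k,\alpha)=j]$, so that $c_{k,i}=1-b_i$. The ratios $b_{i+1}/b_i=\frac i{i+1}$ and $b_{i-1}/b_i=\frac{k-i}{k-i+1}$ are at least $1/2$. Hence $b_i\le1/2$.

The identity $(j-i)b_j=(1-\alpha)\big(jb_j-(j+1)b_{j+1}\big)$ telescopes to $\sum_{j>i}(j-i)b_j=i(1-\alpha)b_i$. Therefore $g(\alpha)-\alpha^2=c_{k,i}\,\alpha(1-\alpha)$. The right side of (5) is thus the piecewise linear interpolation of the concave left side at $0,\alpha,1$. ∎

### B. The Equivalence

**Theorem 1.** For all $P$, $Q$ and $1\le i<k$,
$$c_{k,i}\,\Delta_\alpha(P\|Q)\le Flat_{k,i}(P\|Q)\le\Delta_\alpha(P\|Q),$$
and each inequality is an equality for some $P\ne Q$. If $\|Q\|_\infty\le1/k$, there is a distinct generator $W_Q$, depending only on $Q$ and $k$, such that for all $P$ and $i$,
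$$Flat_{k,i}(P\|Q)\le Flat^{W_Q}(P)\le\Delta_\alpha(P\|Q).$$

*Proof.* Call $W$ *calibrated* if its honeywords always lie in the support of $Q$ and, on input $x\sim Q$, the position $J$ is uniform and independent of $L$. Let $\nu$ be the law of $L$ on this input, and let $K_t=\#\{j:r(L_j)>t\}$. Then $\mathbb E_\nu K_t=k\,a(t)$.

A password outside the support of $Q$ is always identified. For lists inside the support, $w_{L,j}Q(L_j)=\nu(L)/k$. By (2),
$$\epsilon^W(P)=p_\infty+\frac1k\int_0^\infty\mathbb E_\nu\min(K_t,i)\,dt.\tag{6}$$
Jensen's inequality and (3) give $Flat^W(P)\le\Delta_\alpha$ for every calibrated $W$.

The i.i.d. generator is calibrated, with $K_t\sim\mathrm{Bin}(k,a(t))$. Since $\int_0^\infty a(t)\,dt=1-p_\infty$,
$$\begin{aligned}Flat_{k,i}&=(1-\alpha)p_\infty+\int_0^\infty\big[g(a(t))-\alpha a(t)\big]dt,\\ \Delta_\alpha&=(1-\alpha)p_\infty+\int_0^\infty\big[\min(a(t),\alpha)-\alpha a(t)\big]dt.\end{aligned}$$
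The lower bound now follows from (5). With $P=(1,0)$, the choice $Q=(\alpha,1-\alpha)$ attains the lower bound, and $Q=(0,1)$ attains the upper bound.

To construct $W_Q$, take a random $k$-set $A$ that includes each $x$ with probability $kQ(x)$. Passwords with $kQ(x)=1$ are always included, those with $Q(x)=0$ never are, and the remaining $k'$ elements are drawn by (F3). On input $x$ with $Q(x)>0$, draw $A$ conditioned on $x\in A$ and shuffle it. On any other input, add $k-1$ distinct elements of the support. When $x\sim Q$, each pair $(x,A)$ with $x\in A$ has probability $\Pr[A]/k$. Hence $W_Q$ is calibrated.

It remains to compare $W_Q$ with the i.i.d. generator. Up to a positive constant and a power of $z$, the polynomial $\mathbb E_\nu z^{K_t}$ equals the elementary symmetric polynomial $e_{k'}(y)$, where $y_x=z\omega_x$ if $r(x)>t$ and $y_x=\omega_x$ otherwise.

For nonreal $z$, all $y_x$ lie in an open half-plane whose boundary contains 0. Since $e_{k'}(y)$ is a positive multiple of a derivative of $s\mapsto\prod_x(s+y_x)$ at 0, the Gauss–Lucas theorem gives $e_{k'}(y)\ne0$. So $\mathbb E_\nu z^{K_t}$ has only real roots, and $K_t$ is distributed as a sum of $k$ independent indicators. By (F2), $\mathbb E_\nu\min(K_t,i)\ge k\,g(a(t))$, and (6) finishes the proof. ∎

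**Example 1.** Take 0.7-Zipf passwords, uniform honeywords and $k=20$, as in [3]. As $n\to\infty$, we have $\Delta_u\to u^{0.3}-u$. Inequality (1) places the one-guess success probability in about $[0.07,0.47]$, while Theorem 1 gives $[0.27,0.41]$. The true value is about $0.37$.

### C. The Exact Relation to Total Variation

The next two results show how far (1) can be improved without changing the distance. They are proved in Appendix A.

**Theorem 2.** Let $0<\delta<1$. Over all pairs on finite spaces with $\Delta_{TV}(P,Q)=\delta$, the values of $Flat_{k,i}(P\|Q)$ form exactly the interval
$$\Big[\min\Big\{(1-\alpha)\delta,\ \frac{g(1-\delta)}{1-\delta}-\alpha\Big\},\ \ \delta+g(1-\delta)-\alpha\Big].$$
In particular, the best possible form of (1) is
$$\frac{\delta+\delta^2+\dots+\delta^{k-1}}k\le Flat_{k,1}(P\|Q)\le\delta-\frac{\delta^k}k.$$

**Proposition 1.** Let $D_f$ be an $f$-divergence and let $\Phi$ be nondecreasing. Both may depend on $k$. If $\Phi(D_f)\le Flat_{k,1}\le K\,\Phi(D_f)$ for all pairs on finite spaces, where $K>0$, then $K\ge k-1$.

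## IV. Password-Dependent Generators

### A. The Equivalence for Arbitrary Generators

A password-dependent generator can be flat without knowing $P$. Suppose that $\mathcal X$ is split into known blocks of size $k$, and that $P$ is uniform on one uniformly random block. Returning the block of the password gives advantage 0. Yet any fixed $Q$ gives mass above $\alpha$ to at most $1/\alpha$ blocks, so $\mathbb E\Delta_\alpha(P\|Q)\to1-\alpha$ as $n\to\infty$.

In this example the unknown probabilities within a block rise and fall together. We show that the equivalence survives when they are negatively associated.

For an integrable variable $Y$ with i.i.d. copies $Y^{(j)}$, put $T(Y)=\frac1k\mathbb E\,\mathrm{top}(Y^{(1)},\dots,Y^{(k)})$. The definition gives, for constants $b$ and $d\ge0$,
$$T(b+dY)=\alpha b+d\,T(Y),\qquad T(Y)\ge\alpha\,\mathbb EY,\qquad|T(Y)-T(Y')|\le d_1(Y,Y').$$
For $Y\ge0$, formula (2) gives $T(Y)=\int_0^\infty g(\Pr[Y>t])\,dt$. Hence $T$ is concave under finite mixtures of laws that are bounded below.

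**Lemma 1.** If $Y=(Y_x)_{x\in\mathcal X}$ is nonnegative, integrable and NA, then every fixed distinct generator satisfies $\mathbb E\,\epsilon^W(Y)\ge\sum_xT(Y_x)$.

*Proof.* Fix a list $L$ with distinct entries and $t>0$. The indicators $I_j=\mathbf 1\{w_{L,j}Y_{L_j}>t\}$ are NA by (F1). Let $p_j$ be their means. By (F2) and the concavity of $g$,
$$\mathbb E\min\Big(\sum_jI_j,\,i\Big)\ge k\,g(\bar p)\ge\sum_jg(p_j).$$
Integrating over $t$ gives $\mathbb E\,\mathrm{top}\big((w_{L,j}Y_{L_j})_j\big)\ge\sum_jw_{L,j}T(Y_{L_j})$. Now sum over $L$, and recall that the weights attached to each password sum to 1. ∎

**Theorem 3.** Let $P$ be a random distribution with NA coordinates. There is a deterministic $Q$, depending only on $\alpha$ and the law of $P$, such that every fixed distinct generator $W$ satisfies
$$\mathbb E\,Flat^W(P)\ \ge\ c_{k,i}\,\mathbb E\,\Delta_\alpha(P\|Q)\ \ge\ c_{k,i}\,\mathbb E\,Flat_{k,i}(P\|Q).$$

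*Proof.* Choose $q_x\ge0$ with $\Pr[P(x)>q_x]\le\alpha\le\Pr[P(x)\ge q_x]$. Put $\gamma=\sum_xq_x$, and choose a distribution $Q$ with $\gamma Q=q$. Then
$$\int_0^\infty\min\big(\Pr[P(x)>t],\alpha\big)\,dt=\alpha q_x+\mathbb E(P(x)-q_x)_+.$$
Lemma 1 and (5) give
$$\mathbb E\,Flat^W(P)\ge\sum_x\big[T(P(x))-\alpha\,\mathbb EP(x)\big]\ge c_{k,i}\Big[\alpha\gamma+\mathbb E\sum_x(P(x)-\gamma Q(x))_+-\alpha\Big].$$
By (4), the last bracket is at least $\mathbb E\Delta_\alpha(P\|Q)$. The second inequality of the theorem follows from Theorem 1. ∎

### B. An Asymptotically Optimal Generator

A *learner* $\mathcal L$ is a randomized rule that turns a training sample $S\sim P^m$ into a distinct generator $W$. The attacker is given $W$, and the protected password is a fresh draw from $P$. Write $\bar\epsilon(\mathcal L,P)=\mathbb E\,\epsilon^W(P)$ and
$$\mathrm{OPT}_m(P)=\inf_{\mathcal L}\max_\pi\bar\epsilon(\mathcal L,P\circ\pi),$$
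where $\pi$ ranges over the permutations of $\mathcal X$. A learner in this infimum may know all the probabilities in $P$, but not which password has which. Let $N_x$ be the count of $x$ in $S$.

> **Algorithm SortCut** (for $k\mid n$)
> 1. Sort $\mathcal X$ by $N_x$, breaking ties uniformly at random.
> 2. Cut the order into consecutive blocks of $k$ passwords.
> 3. On input $x$, output the block containing $x$, in a fixed order.

**Theorem 4.** Let $k\mid n$ and $m\ge k$. For every $P$ and every $i<k$,
$$\bar\epsilon(\mathrm{SortCut},P)\le\mathrm{OPT}_m(P)+C\alpha\Big(k\|P\|_\infty+(k/m)^{1/4}\ln m\Big).$$

Since $\mathrm{OPT}_m(P)\ge\alpha$, this is also a multiplicative guarantee. The error does not depend on $n$, and the same generator serves all $i$.

*Proof.* Let $\mathcal C_v=\{x:N_x=v\}$. For a nonempty class, let $U_v$ be the value of $P$ at a uniform element of $\mathcal C_v$, with $S$ held fixed. Define
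$$V(P,S)=\sum_v|\mathcal C_v|\,T(U_v).$$

Draw $\pi$ uniformly and then $S\sim(P\circ\pi)^m$. Condition on $S$, on the learner's coins and on the sets $\pi(\mathcal C_v)$. This fixes $W$. The likelihood $\prod_xP(\pi x)^{N_x}$ depends on $\pi$ only through these sets, so the restrictions of $\pi$ to the classes are independent uniform bijections.

By (F1), $P\circ\pi$ is conditionally NA. Lemma 1 bounds the conditional success probability below by $V(P\circ\pi,S)$. Since $V$ is invariant under relabeling, $\mathrm{OPT}_m(P)\ge\mathbb E_{S\sim P^m}V(P,S)$. Appendix B proves the matching bound
$$\bar\epsilon(\mathrm{SortCut},P)\le\mathbb EV(P,S)+C\alpha\big(k\|P\|_\infty+(k/m)^{1/4}\ln m\big).\tag{7}$$
Together these give the theorem. ∎

## V. Sample Complexity of Flatness

Distinct sweetwords cannot be perfectly flat if some password has probability above $1/k$. We therefore bound the largest probability, and study the minimax advantage
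$$R_\theta(n,m)=\inf_{\mathcal L}\ \sup_{\|P\|_\infty\le\theta}\bar\epsilon(\mathcal L,P)-\alpha .$$
Let $z_{k,i}=kT(Z)$ be the expected sum of the $i$ largest of $k$ independent standard normal variables.

**Theorem 5.**

(a) There is a universal $C_0$ with the following property. If $i\le k/2$, $m\ge n\ge4k$ and $m\ge C_0k\ln m$, then
$$R_{1/k}(n,m)=\Theta\left(\frac ik\left(\sqrt{\frac{n\ln(k/i)}m}+\frac{n\ln(k/i)}m\right)\right).$$

(b) Fix $i<k$ and $\zeta\in(0,1)$. Let $n\to\infty$ through multiples of $k$, with $m/n\to\infty$, $m\le n^{2-\zeta}$ and $\theta=n^{-1/2}$. Then
$$R_\theta(n,m)=(1+o(1))\,\frac{z_{k,i}}k\sqrt{\frac nm},$$
and SortCut attains this value.

The proof is in Appendix C.

**Corollary 1.** There is a universal $\eta_0>0$ such that, for $i=1$, $n\ge4k$ and $0<\eta\le\eta_0$, the least $m$ with $R_{1/k}(n,m)\le\eta/k$ is $\Theta(n\ln k/\eta^2)$.

*Proof.* Apply Theorem 5(a) at $m=\lceil Kn\ln k/\eta^2\rceil$, once for a small constant $K$ and once for a large one. Its hypotheses hold when $\eta_0$ is small, because $m\ge(4K/\eta_0^2)\,k\ln k$. Finally, $R_{1/k}$ is nonincreasing in $m$. ∎

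For $m\ge n\ln k$ in the range of Theorem 5(a), the optimal one-guess advantage is thus of order $\sqrt{\ln k}/k$ times the total variation rate $\sqrt{n/m}$. It lies near the lower end of (1), but not at that end.

**Example 2.** The List model draws i.i.d. honeywords from the empirical distribution. Let $n$ be even and $m\ge n\ge 4k$. Let $P$ give mass $1/m$ to each of $n/2$ passwords and spread the rest evenly over the others. Then $\mathbb Ep_\infty\ge\frac n{2m}(1-\frac1m)^m\ge\frac n{8m}$, while $Flat_{k,1}\ge p_\infty/2$. Reaching advantage $\eta/k$ therefore takes $m\ge nk/(16\eta)$. For fixed small $\eta$, this exceeds the optimum by a factor of order $k/\ln k$.

## VI. Discussion and Limitations

### A. Use of the Results

By Theorem 1, a password model intended for honeywords should be judged by how well it resists tests of level $i/k$. Total variation takes the best test at any level, and so counts errors that the attacker can hardly exploit. The same theorem gives a way to enforce distinctness without weakening the upper bound.

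### B. Limitations

The benchmarks in Theorems 4 and 5 treat passwords as unstructured labels. A PCFG or Markov model can do better when $P$ has the structure that it assumes. The error in Theorem 4 is small only when $k\|P\|_\infty$ is small, and its constant has not been optimized.

We analyze flatness only, and not the success-number or false alarms [20]. In particular, anyone who knows a password and the public SortCut blocks also knows its honeywords. SortCut identifies the limit on flatness, but it would need further protection in a deployment.

## VII. Conclusion

The advantage against i.i.d. honeywords is determined within a factor 2 by the level-$i/k$ variation, and its range at a given total variation is now known exactly. Under negative association, password-dependent generators obey the same lower bound. The inequality behind this extension also yields an asymptotically optimal generator and the sample complexity of flatness in the regimes stated above.

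## Appendix A. Proofs for Section III-C

### A. Proof of Theorem 2

By (3), (6) and Property 1, we have $Flat_{k,i}(P\|Q)=\mathbb E\,\Delta_B(P\|Q)$.

*Upper endpoint.* We have $\Delta_u\le\min(\delta,1-u)$, with equality for all $u$ when $P=(\delta,1-\delta,0)$ and $Q=(0,1-\delta,\delta)$. Also $\mathbb E\min(\delta,1-B)=\delta+g(1-\delta)-\alpha$.

*Lower endpoint.* Put $\Lambda_a(u)=\min\big(\frac ua,\frac{1-u}{1-a}\big)$ for $0<a<1$, and $\Lambda_0(u)=1-u$. Let $\psi(a)=\mathbb E\Lambda_a(B)$.

For $a=Q(\{P>Q\})$ we have $a\le1-\delta$ and $\Delta_a=\delta$. Concavity gives $\Delta_u\ge\delta\Lambda_a(u)$, and hence $Flat_{k,i}\ge\delta\psi(a)$. For each $a\in[0,1-\delta]$, equality holds for the pair
$$P=(a+\delta,\ 1-a-\delta),\qquad Q=(a,\ 1-a).\tag{8}$$

It remains to minimize $\psi$ on $[0,1-\delta]$. We have $a(1-a)\Lambda_a(u)=\min(a,u)-au$. Expanding the binomial expectation in $g$ then gives
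$$\psi(a)=\frac{g(a)-\alpha a}{a(1-a)}=\frac{k-1}k\sum_{j=1}^{k-1}\min\Big(\frac{k-i}{k-j},\frac ij\Big)\binom{k-2}{j-1}a^{j-1}(1-a)^{k-1-j}.$$
This polynomial takes the values $1-\alpha=\psi(0)$ at 0 and $\alpha$ at 1.

Its Bernstein coefficients increase up to $j=i$ and then decrease. So those of $\psi'$ change sign at most once, from positive to negative. By Descartes' rule in the variable $a/(1-a)$, the same holds for $\psi'$ on $(0,1)$. The minimum is therefore at $a=0$ or $a=1-\delta$, and these give the two stated values.

*Intermediate values.* Place the two extremal pairs on disjoint spaces and mix them with a common weight. The total variation stays equal to $\delta$, and flatness is continuous in the weight.

The case $i=1$ follows from $g(a)=(1-(1-a)^k)/k$. ∎

### B. Proof of Proposition 1

If a first pair has $D_f$ no larger than a second, the hypothesis implies that its advantage is at most $K$ times that of the second. Let $\kappa=f'_+(1)-f'_-(1)\ge0$. For fixed $a\in(0,1)$ and $\delta\to0$, the pair (8) has advantage $\delta\psi(a)$ and $D_f=\kappa\delta+o(\delta)$.

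Suppose $\kappa>0$, and fix $t>1$. Comparing the parameters $(a,\delta)$ and $(a',t\delta)$ for small $\delta$ gives $\psi(a)\le Kt\,\psi(a')$. Letting $t\to1$, $a\to0$ and $a'\to1$ yields $K\ge k-1$.

Suppose $\kappa=0$, and take (8) with $a=1/2$, so that $D_f=o(\delta)$. If $D_f$ vanishes on all pairs of full support, comparison with $P=Q$ is a contradiction. Otherwise fix such a pair with $D_f=d>0$. Scale it by $\eta$ and add a common atom of mass $1-\eta$. The result has $D_f=\eta d$ and advantage at most $\eta$. Matching the two divergences takes $\eta=o(\delta)$, which contradicts $\delta\psi(1/2)\le K\eta$. ∎

## Appendix B. Proof of Inequality (7)

For $F\subseteq\mathcal X$, let $\mathrm{osc}(F)=\max_FP-\min_FP$. The success probability against SortCut is the sum of $\mathrm{top}(P|_F)$ over its blocks $F$. Fix $S$. Call a block *pure* if it lies within one class, and *mixed* otherwise.

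**Pure blocks.** A pure block is a uniform $k$-subset $F$ of a class $\mathcal C_v$. Generate it by drawing $k$ times with replacement and then completing the drawn set uniformly. The expected number of repeated draws is at most $\binom k2/|\mathcal C_v|$. By symmetry, given $F$, each of its elements was drawn with probability at least $1-k/(2|\mathcal C_v|)$. Subtracting $\min_{\mathcal C_v}P$ from all values and keeping only the $i$ largest elements of $F$, we obtain
$$\mathbb E\,\mathrm{top}(P|_F)\le k\,T(U_v)+\frac{ik}{2|\mathcal C_v|}\mathrm{osc}(\mathcal C_v).$$
The class contains at most $|\mathcal C_v|/k$ pure blocks.

**Mixed blocks.** Here $\mathrm{top}(P|_F)\le\alpha P(F)+i\,\mathrm{osc}(F)$. A position belonging to class $v$ contributes $\alpha\mathbb EU_v\le T(U_v)$ to the mean of $\alpha P(F)$.

Let $\mathcal F$ consist of the classes of size at least $k$ and the mixed blocks. Averaging over the tie-breaking, we have shown that
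$$\mathbb E[\epsilon^W(P)\mid S]\le V(P,S)+i\,\mathbb E\Big[\sum_{F\in\mathcal F}\mathrm{osc}(F)\ \Big|\ S\Big].\tag{9}$$

**Concentration.** Put $\mu_x=mP(x)$ and $t=3\ln m$. At most $m$ passwords have $\mu_x\ge1$. For each of them, Bernstein's inequality gives $|N_x-\mu_x|\le\sqrt{2\mu_xt}+t$, except with probability $2m^{-3}$. If $\mu_x<1$, then $\Pr[N_x\ge t]\le\mu_x/\lceil t\rceil!\le2\mu_x/m^2$. Hence, except with probability $3/m$,
$$|N_x-\mu_x|\le C\big(\sqrt{N_x\ln m}+\ln m\big)\ \text{ for all }x,\qquad\max_xN_x\le C\big(m\|P\|_\infty+\ln m\big).$$

**Summing the oscillations.** Assume this event. Let $l_F$ and $h_F$ be the lowest and highest counts in $F$. Since $\sqrt{h\ln m}\le\sqrt{l\ln m}+(h-l)+\ln m$ for $h\ge l$,
$$m\,\mathrm{osc}(F)\le C\big(h_F-l_F+\sqrt{l_F+1}\,\ln m\big).$$
Classes have $h_F=l_F$, and the blocks are sorted. So $\sum_{F\in\mathcal F}(h_F-l_F)\le\max_xN_x$.

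Within either of the two families in $\mathcal F$, the sets are disjoint, have at least $k$ elements, and have distinct values of $l_F$. If the family has $M$ members, then $\binom M2\le\sum l_F\le m/k$. Thus $M\le3\sqrt{m/k}$, and Cauchy–Schwarz gives
$$\sum\sqrt{l_F+1}\le\sqrt{M(m/k+M)}\le C(m/k)^{3/4}.$$
The last term of (9) is therefore at most $Ci\big(\|P\|_\infty+k^{-3/4}m^{-1/4}\ln m\big)$. The exceptional event adds at most $3/m$, which this bound absorbs. ∎

## Appendix C. Proof of Theorem 5

Write $\lambda=m/n$, $\ell=\ln(1/\alpha)$ and $\mu_x=mP(x)$.

### A. A Lower Bound for All Learners

Let $\Gamma_s$ be a Gamma variable of shape $s$ and scale 1, and put $\tau(s)=T(\Gamma_s-s)$. The function $\tau$ is nondecreasing, because $\mathrm{top}$ is convex and increasing $s$ adds independent centered noise.

Draw $P$ from the Dirichlet law with all parameters equal to $\beta>0$. Given $S$ and $W$, it is distributed as $G/\Sigma$, where the $G_x\sim\Gamma_{\beta+N_x}$ are independent and $\Sigma=\sum_xG_x$. The sum $\Sigma$ has mean $n\beta+m$ and is independent of $G/\Sigma$. Since $\epsilon^W$ is positively homogeneous, Lemma 1 gives
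$$\mathbb E[\epsilon^W(P)\mid S,W]=\frac{\mathbb E\,\epsilon^W(G)}{n\beta+m}\ge\alpha+\frac{\sum_x\tau(\beta+N_x)}{n\beta+m}.$$

Suppose $n\theta\ge4$, and let $j=\lfloor n\beta\theta/4\rfloor$. Markov's inequality for the $(j+1)$-th Beta moment gives
$$\Pr[\|P\|_\infty>\theta]\le\frac1\theta\prod_{l=1}^j\frac{\beta+l}{\theta(n\beta+l)}\le\frac{2^{-j}}\theta.$$
Advantages lie in $[0,1]$. So, for any fixed password $x$,
$$R_\theta(n,m)\ge\frac{\mathbb E\,\tau(\beta+N_x)}{\beta+\lambda}-\frac{2^{-\lfloor n\beta\theta/4\rfloor}}\theta.\tag{10}$$

### B. Proof of Part (a)

*Lower bound.* Take $\beta=\lambda\ge1$. The first term of (10) is at least $\tau(\lambda)/(2\lambda)$. By Stirling's formula, the density of $\Gamma_\lambda$ at $\lambda+y$, for $y\ge0$, is
$$\Omega(\lambda^{-1/2})\,(1+y/\lambda)^{\lambda-1}e^{-y}\ \ge\ \Omega(\lambda^{-1/2})\exp\Big(-\min\Big\{y,\ \frac y\lambda+\frac{y^2}{2\lambda}\Big\}\Big).$$
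Let $y_0=\frac14\max(\sqrt{\lambda\ell},\ell)$. For $y\le y_0+\sqrt\lambda$, the minimum is at most $\ell+2$. To check this, use its first entry when $\ell\ge\lambda$ and its second otherwise. Hence $\Pr[\Gamma_\lambda>\lambda+y_0]=\Omega(\alpha)$.

The median of a Gamma variable is below its mean [19]. So for $t\in[\lambda,\lambda+y_0]$, the tail $p(t)=\Pr[\Gamma_\lambda>t]$ lies between $\Omega(\alpha)$ and $1/2$. By (5) and $\alpha\le1/2$,
$$\tau(\lambda)=\int_0^\infty\big[g(p(t))-\alpha p(t)\big]dt\ge\frac14\int_\lambda^{\lambda+y_0}\min(p(t),\alpha)\,dt=\Omega(\alpha y_0).$$
Thus the first term of (10) has at least the claimed order, which is $\Omega(m^{-3/2})$. The second term is at most $2m^{1-C_0(\ln2)/4}$. For large $C_0$, this is less than half of the first.

*Upper bound.* Let $\rho=\min(\frac12,\sqrt{\ell/\lambda})$ and $\kappa=-\ln(1-\rho)/\rho\in[1,1+\rho]$. Put
$$u_x=\frac{\kappa N_x+\ell/\rho}m,\qquad\gamma=\sum_xu_x=\kappa+\frac\ell{\rho\lambda}\ge1.$$
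We have $\mathbb Ee^{\rho(\mu_x-\kappa N_x)}=e^{\rho\mu_x}(1-\rho P(x))^m\le1$. Hence $\Pr[\mu_x-\kappa N_x>t]\le e^{-\rho t}$, and integration gives $\mathbb E(P(x)-u_x)_+\le\alpha/(\rho m)$.

The numbers $\min(u_x,1/k)/\gamma$ are at most $1/k$ and sum to at most 1. Since $n\ge k$, they can be increased to a distribution $Q$ with $\|Q\|_\infty\le1/k$. As $\|P\|_\infty\le1/k$, we have $(P-\gamma Q)_+\le(P-u)_+$. Let the learner output $W_Q$. By Theorem 1 and (4), its expected advantage is at most
$$\alpha(\gamma-1)+\frac\alpha{\rho\lambda}\le\alpha\Big(\rho+\frac{\ell+1}{\rho\lambda}\Big)=O\Big(\alpha\big(\sqrt{\ell/\lambda}+\ell/\lambda\big)\Big),$$
where we used $\ell\ge\ln2$. ∎

### C. Proof of Part (b)

*Lower bound.* Take $\beta=\lceil\sqrt\lambda\,\rceil$. For integer $s$, applying (F4) to exponential variables gives $\tau(s)\ge T(Z)\sqrt s-3$.

Under the prior, $\beta+N_x$ has mean $\beta+\lambda$ and variance at most $\lambda+\lambda^2/\beta\le(\beta+\lambda)^2/\beta$. The inequality $\sqrt y\ge1+\frac{y-1}2-\frac{(y-1)^2}2$, valid for $y\ge0$, then gives
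$$\mathbb E\sqrt{\beta+N_x}\ge\Big(1-\frac1{2\beta}\Big)\sqrt{\beta+\lambda}.$$
So the first term of (10) is at least $(1-o(1))\,T(Z)/\sqrt\lambda$. The second is at most $\sqrt n\,2^{-\lfloor\sqrt n/4\rfloor}=o(\lambda^{-1/2})$.

*Upper bound.* Under the stated assumptions, the error term in (7) is $o(\lambda^{-1/2})$. It therefore suffices to prove that, for every $P$,
$$\mathbb EV(P,S)-\alpha\le\big(T(Z)+\|P\|_\infty\big)\sqrt{n/m}+6n/m.\tag{11}$$

Since $\sum_vv|\mathcal C_v|=m$,
$$m(V-\alpha)=\sum_v|\mathcal C_v|\sqrt{v+1}\ T\Big(\frac{mU_v-v}{\sqrt{v+1}}\Big).$$
Put $\sigma_x=\sqrt{N_x+1}$, $D_x=\mu_x-N_x$ and $H=\sum_x\mathbb E\sigma_x\le\sqrt{nm}+n$. Define a law $\Xi$ by
$$\mathbb E\varphi(\Xi)=\frac1H\sum_x\mathbb E\big[\sigma_x\varphi(D_x/\sigma_x)\big].$$
Averaging over $S$ and using the concavity of $T$ under mixtures, we get
$$m(\mathbb EV-\alpha)\le H\,T(\Xi)\le H\,T(Z)+H\,d_1(\Xi,Z).\tag{12}$$

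To bound the last term, let $\varphi$ be 1-Lipschitz with $\mathbb E\varphi(Z)=0$, so that $|\varphi(0)|\le1$. Fix $x$, drop the subscript, and let $\sigma_0=\sqrt{\mu+1}$. Since $|\sigma-\sigma_0|\le|D|/\sigma_0$,
$$\big|\sigma\varphi(D/\sigma)-\sigma_0\varphi(D/\sigma_0)\big|\le|\sigma-\sigma_0|\Big(1+\frac{2|D|}{\sigma_0}\Big)\le\frac{|D|}{\sigma_0}+\frac{2D^2}{\sigma_0^2}.$$
The right side has mean at most 3. By (F4) for Bernoulli variables,
$$\sigma_0\,\mathbb E\varphi(D/\sigma_0)\le d_1(D,\sigma_0Z)\le1+\sigma_0-\sqrt{\mu(1-P(x))}\le2+P(x)\sqrt\mu.$$
Sum over $x$ and take the supremum over $\varphi$. Kantorovich duality gives $H\,d_1(\Xi,Z)\le5n+\|P\|_\infty\sqrt{nm}$. Substituting this into (12) and using $0\le T(Z)\le1$ proves (11). ∎
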